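\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ts}[1]{^{(#1)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sum}{\mathcal{S}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\g}{\bm{g}}
\newcommand{\tg}{\widetilde{\bm{g}}}
\newcommand{\hg}{\widehat{\bm{g}}}
\newcommand{\e}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\thr}{e_{\mathrm{th}}}
\newcommand{\thrk}{e_{\mathrm{th},k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Memory--Compression Trade-off of Temporal Predictive Coding in Distributed Learning}
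\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much memory a temporal gradient predictor needs. In the scheme of Edin, Chen, Kieffer, and Johansson, each agent predicts its gradient from its last $s$ reconstructed gradients, and sends the residual through an unbiased compressor of relative variance $\omega$ when a threshold is exceeded. Their convergence theorem has an error floor proportional to $\omega$, whatever the value of $s$. For the same algorithm, we show that \textit{$\omega$ can be replaced by $\max\{\omega-s,0\}$}. In particular, the iterates converge linearly to the exact minimizer when $s>\omega$. A converse, valid for every choice of predictor coefficients, shows that the condition $s>\omega$ and the leading constant of the floor are both sharp. We then give an accelerated update for the same encoder. When agent $k$ has smoothness $L_k$, compression variance $\omega_k$, and memory at least $2\omega_k$, it reaches accuracy $\epsilon$ in $O\big((\sqrt{L/\mu}+\max_k\omega_k(1+\sqrt{L_k/\mu}))\log(1/\epsilon)\big)$ iterations, where $L=\sum_kL_k$ and $\mu$ is the strong convexity parameter. For unequal agents, this can be polynomially smaller than the bounds known for accelerated compressed methods. It is optimal among span methods under a mild condition on the local constants.
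\end{abstract}

\section{Introduction}

In distributed learning, many agents train one model by repeatedly sending gradients to a parameter server (PS). The uplink often limits the speed of training. The load can be reduced by compressing each message \cite{qsgd}, or by omitting messages that carry little new information \cite{lag}.

Both techniques benefit from prediction. DIANA \cite{diana,horvath} compresses the difference between the gradient and an exponential average of earlier reconstructions. EF21 \cite{ef21} uses the latest reconstruction instead, and CLAG \cite{3pc} adds a transmission trigger to it. These methods have fixed predictors and converge linearly to the minimizer. Their accelerated counterpart ADIANA \cite{adiana} is optimal when all agents have the same smoothness and compression level \cite{he}, and ADIANA+ \cite{safaryan} allows these to differ.

Edin \textit{et al.}\ \cite{edin} proposed an adaptive predictor, which fits the current gradient by least squares (LS) to the last $s$ reconstructions, together with event-triggered transmission of the residual. ProjFL \cite{projfl} is a related design with one coefficient; see \cite{survey} for an overview. The theorems in \cite{edin,projfl} guarantee convergence only to a neighborhood of the minimizer, and do not show how this neighborhood depends on $s$. The joint choice of memory length and compression budget is left open in \cite{edin}.

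In this work, we determine this dependence for unbiased compressors: each stored gradient cancels one unit of compression variance in the error floor (Theorem~\ref{thm:main}), and in the worst case no more (Theorem~\ref{thm:converse}). Both statements use the bounded thresholds of \cite{edin}. We also show that leaving this regime can help, since omitting every second residual removes the floor with only two stored gradients (Proposition~\ref{prop:silence}). Finally, we show that $s>\omega$ is enough for acceleration (Theorem~\ref{thm:acc}). With $s\ge2\omega$, the resulting rate improves on those of \cite{he,safaryan} for unequal agents and has a matching lower bound (Theorem~\ref{thm:lower}).

\subsubsection*{Notation}
We write vectors in bold, $\|\cdot\|$ for the Euclidean norm, $[K]=\{1,\dots,K\}$, and $(a)_+=\max\{a,0\}$. For gradients, noise vectors, and thresholds, dropping the agent index means summing over the agents, as in $\g\ts{t}=\sum_k\g_k\ts{t}$.

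\section{System Model}

A PS and $K$ agents minimize $f(\x)=\sum_{k=1}^Kf_k(\x)$ over $\x\in\mathbb{R}^d$, where only agent $k$ can access $f_k$. In iteration $t=1,2,\dots$, the PS broadcasts $\x\ts{t}$. Each agent then evaluates and encodes one gradient $\g_k\ts{t}$, and the PS updates the model from the reconstructions $\tg_k\ts{t}$. The starting point $\x\ts{1}$ is deterministic.

\begin{assumption}[Smoothness and Convexity]\label{as:f}
Each $f_k$ has an $L_k$-Lipschitz gradient, $L_k>0$, and is $\mu_k$-strongly convex, $\mu_k\ge0$. Moreover, $\mu=\sum_k\mu_k>0$.
\end{assumption}

Let $L=\sum_kL_k$, $L_{\max}=\max_kL_k$, and $\kappa=L/\mu$. Let $\x^*$ be the minimizer and $f^*=f(\x^*)$. We use two standard facts \cite{nesterov}. First, $\|\nabla f(\x)\|^2\ge2\mu(f(\x)-f^*)$. Second, a convex function $h$ with $\ell$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
h(\y)\ge h(\x)+\ip{\nabla h(\x)}{\y-\x}+\tfrac1{2\ell}\|\nabla h(\y)-\nabla h(\x)\|^2 .
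\end{equation}

\section{Predictive Coding with Finite Memory}

\subsection{Least Square Prediction and Event-Triggered Transmission}

We use the encoder of \cite{edin}. Agent $k$ and the PS both store $\tg_k\ts{t-1},\dots,\tg_k\ts{t-s_k}$, where $s_k\ge1$ and $\tg_k\ts{t}=\bm0$ for $t\le0$. The prediction $\hg_k\ts{t}$ is the orthogonal projection of $\g_k\ts{t}$ onto the span of these vectors. Its $s_k$ coefficients are always sent and, as in \cite{edin}, their distortion is neglected. Given the residual $\e_k\ts{t}=\g_k\ts{t}-\hg_k\ts{t}$ and a threshold $\thrk\ts{t}\ge0$, the reconstruction is
\begin{equation}\label{eq:coder}
\tg_k\ts{t}=\begin{cases}\hg_k\ts{t},&\text{if }\|\e_k\ts{t}\|\le\thrk\ts{t},\\[1mm]
\hg_k\ts{t}+\mathcal{Q}_k(\e_k\ts{t}),&\text{otherwise.}\end{cases}
\end{equation}

\begin{definition}[Unbiased Compressor]\label{def:q}
A random map $\mathcal{Q}_k$ is an unbiased compressor with variance $\omega_k\ge0$ if $\E\,\mathcal{Q}_k(\vv)=\vv$ and $\E\|\mathcal{Q}_k(\vv)-\vv\|^2\le\omega_k\|\vv\|^2$ for all $\vv$.
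\end{definition}

All compressors in this paper are of this type, and different calls use independent randomness. The parameter $\alpha$ of \cite{edin} equals $1+\omega$. The thresholds in iteration $t$ may depend on the history $\mathcal{F}_t$ of all compressor calls in earlier iterations, and hence on the current gradients.

\subsection{Model Updates}

\textbf{Algorithm 1} is the method of \cite{edin}, unchanged. All agents have the same $s_k=s$ and $\omega_k=\omega$, and
\begin{equation}
\g_k\ts{t}=\nabla f_k(\x\ts{t}),\qquad \x\ts{t+1}=\x\ts{t}-\gamma\tg\ts{t}.
\end{equation}

\textbf{Algorithm 2} is our accelerated version. It has a step size $\eta$, window lengths $m_k\in[s_k]$, and weights $\pi_{k,i}\ge0$. Let $\rho=1/(1+\eta\mu)$, $\z\ts{0}=\x\ts{1}/\rho$, and $\uu_k\ts{t}=\x\ts{1}$ for $t\le0$. Agent $k$ computes
\begin{equation}\label{eq:query}
\uu_k\ts{t}=\frac{\x\ts{t}+\sum_{i=1}^{m_k}\pi_{k,i}\uu_k\ts{t-i}}{1+\sum_{i=1}^{m_k}\pi_{k,i}},
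\qquad \g_k\ts{t}=\nabla f_k(\uu_k\ts{t})-\mu_k\uu_k\ts{t},
\end{equation}
and encodes $\g_k\ts{t}$ by \eqref{eq:coder}. The PS sets
\begin{equation}\label{eq:acc}
\z\ts{t}=\rho\big(\z\ts{t-1}-\eta\tg\ts{t}\big),\qquad \x\ts{t+1}=\rho\big(\z\ts{t}-\eta\tg\ts{t}\big).
\end{equation}
Each agent thus averages its query points over its own prediction window. This keeps its gradient predictable, at a cost that depends only on its own constants.

\subsection{Comparison to State-of-the-Art Methods}\label{sec:sota}

Under Assumptions~\ref{as:f}, \ref{as:thr}, and \ref{as:dis}, the convergence theorem of \cite{edin} applies to Algorithm 1 with $\gamma\le(1-b)/(L(KB^2P+(1+b)^2))$. Its bound on $\E f(\x\ts{t})-f^*$ contracts by $1-\gamma\mu(1-b)$ per iteration toward the floor
\begin{equation}\label{eq:old}
\frac{\gamma LKG^2P}{2\mu(1-b)},\qquad\text{where}\quad P\ge\omega\max_{k,t}\frac{\|\e_k\ts{t}\|^2}{\|\g_k\ts{t}\|^2}.
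\end{equation}
With an initially empty memory, $\e_k\ts{1}=\g_k\ts{1}$, so $P\ge\omega$ for every $s$.

For linearly convergent methods, we compare \emph{time constants}, that is, the factors multiplying $\log(1/\epsilon)$ in the iteration count. Table~\ref{tab} lists those of the accelerated methods in our normalization, with $\omega_{\max}=\max_k\omega_k$. The earlier bounds multiply the compression variance of one agent by the smoothness of another, and ours does not. For example, take $K=3$, $L_1=L_2$, $L_3=\mu$, $\omega_1=\omega_2=1$, and $\omega_3=\sqrt\kappa$. The three rows are then of order $\kappa$, $\kappa^{3/4}$, and $\kappa^{1/2}$. For identical constants, our bound agrees with the optimal one in \cite{he}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
\textbf{Method}&\textbf{Order of the time constant in the bound}&\textbf{Event-triggered}\\\hline
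ADIANA \cite{adiana,he}&$\omega_{\max}+(\sqrt K+\omega_{\max})\sqrt{L_{\max}/\mu}$&no\\\hline
ADIANA+ \cite{safaryan}&at least $\omega_{\max}+\sqrt{L/\mu}+\sqrt{\omega_{\max}\max_k(\omega_kL_k)/\mu}$&no\\\hline
Algorithm 2, $s_k\ge2\omega_k$&$\sqrt{L/\mu}+\max_k\omega_k(1+\sqrt{L_k/\mu})$&yes\\\hline
\end{tabular}
\caption{Accelerated rates in terms of the constants of Assumption~\ref{as:f}. ADIANA+ is stated for sparsifiers, and can also exploit smoothness matrices, which we do not consider.}\label{tab}
\end{table}

Several ingredients come from earlier work. Averaging reconstructions to cancel compression noise is the idea behind DIANA, and ProjFL uses a window average. Agent-specific query points with gradient extrapolation appear in \cite{lan}. Our analysis of \eqref{eq:acc} follows the optimistic online-to-batch approach \cite{cutkosky,joulani}, and the pull toward older points in \eqref{eq:query} is related to Katyusha \cite{katyusha}. For sampled finite sums, rates governed by the individual $\sqrt{L_k}$ were obtained in \cite{jin}.

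\section{Convergence Analysis}

We write \eqref{eq:coder} as
\begin{equation}
\tg_k\ts{t}=\g_k\ts{t}-\bbeta_k\ts{t}+\bxi_k\ts{t},\qquad t\ge1.
\end{equation}
If the residual is omitted, $\bbeta_k\ts{t}=\e_k\ts{t}$ and $\bxi_k\ts{t}=\bm0$. Otherwise, $\bbeta_k\ts{t}=\bm0$ and $\bxi_k\ts{t}=\mathcal{Q}_k(\e_k\ts{t})-\e_k\ts{t}$. The bias $\bbeta_k\ts{t}$ is determined by $\mathcal{F}_t$ and has norm at most $\thrk\ts{t}$. Given $\mathcal{F}_t$, the noises $\bxi_k\ts{t}$ are independent and centered, with second moments at most $\omega_k\|\e_k\ts{t}\|^2$. Noises with different indices $(k,t)$ are therefore uncorrelated. All these vectors have finite second moments, by induction and $\|\e_k\ts{t}\|\le\|\g_k\ts{t}\|$. For $t\le0$, we set $\bbeta_k\ts{t}=\bxi_k\ts{t}=\bm0$, $\x\ts{t}=\x\ts{1}$, and $\g_k\ts{t}=\g_k\ts{1}$.

\subsection{Noise and Drift Bounds}

The effect of the memory appears over several iterations, so we work with discounted sums. For a horizon $T\ge1$ and $\rho\in(0,1)$, let
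\[
\Sum[Z\ts{t}]=\sum_{t=1}^T\rho^{T-t}\,\E Z\ts{t}.
\]
If $Z\ts{t}\ge0$, and $Z\ts{t}$ equals a constant $Z\ts{0}$ for $t\le0$, then shifting the index gives
\begin{equation}\label{eq:shift}
\Sum[Z\ts{t-i}]\le\rho^{-i}\big(\Sum[Z\ts{t}]+i\rho^TZ\ts{0}\big).
\end{equation}
We measure the compression noise, the gradient drift, and the thresholds by
\[
V_k=\Sum\big[\|\bxi_k\ts{t}\|^2\big],\qquad R_{k,i}=\Sum\big[\|\g_k\ts{t}-\g_k\ts{t-i}\|^2\big],\qquad \Theta_k=\Sum\big[(\thrk\ts{t})^2\big],
\]
and put $V=\sum_kV_k=\Sum[\|\bxi\ts{t}\|^2]$. For a slack parameter $\tau\in(0,1/8]$ and an integer $m_k\in[s_k]$ with $m_k\ne\omega_k$, define
\begin{equation}\label{eq:par}
w_k=\frac1{\max\{m_k,\omega_k\}},\qquad \delta_k=w_k|m_k-\omega_k|\in(0,1],\qquad A_k=\frac{6\omega_k}{\tau\delta_k^2}.
\end{equation}
The first lemma concerns only the encoder and applies to both algorithms.

\begin{lemma}[Noise Bound]\label{lem:noise}
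If $1-\rho\le\tau\delta_k/m_k$, then $\rho^{-m_k}\le8/7$ and
\[
V_k\le A_k\Big(\bar R_k+\Theta_k+m_k\rho^T\|\g_k\ts{1}\|^2\Big)+\frac{1+\tau}{1-2\tau}\,(\omega_k-m_k)_+\,\Sum\big[\|\g_k\ts{t-m_k}\|^2\big],
\]
where $\bar R_k=w_k\sum_{i=1}^{m_k}R_{k,i}+(1-m_kw_k)R_{k,m_k}$ is a convex combination of the $R_{k,i}$.
\end{lemma}
\begin{proof}See Appendix~\ref{apx:noise}.\end{proof}

For Algorithm 1, we use the following two assumptions of \cite{edin}.

\begin{assumption}[Bounded Threshold]\label{as:thr}
For some $b\in[0,1)$, $\thr\ts{t}\le b\|\g\ts{t}\|$ for all $t$.
\end{assumption}

\begin{assumption}[Bounded Gradient Dissimilarity]\label{as:dis}
For some $G\ge0$ and $B\ge1$, $\frac1K\sum_k\|\g_k\ts{t}\|^2\le G^2+B^2\|\g\ts{t}\|^2$ for all $t$.
\end{assumption}

Let $\nu$ be a constant with $\sum_k(\thrk\ts{t})^2\le\nu\|\g\ts{t}\|^2$ for all $t$. One can always take $\nu=b^2$, and $\nu=b^2/K$ if the agents use equal thresholds. Let $\Gamma=\Sum[\|\g\ts{t}\|^2]$ and $\Gamma'=\Gamma+m\rho^T\|\g\ts{1}\|^2$, where $m$ is the common window length.

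\begin{lemma}[Drift Bound]\label{lem:drift}
Under Assumptions~\ref{as:f} and \ref{as:thr}, if $\rho^{-m}\le8/7$, then Algorithm 1 satisfies
\[
\sum_{k=1}^KR_{k,i}\le mL_{\max}\big(9\gamma\Gamma'+\tfrac87\gamma^2LV\big)\qquad\text{for all } i\in[m].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{apx:drift}.\end{proof}

\subsection{The Error Floor as a Function of the Memory}

\begin{theorem}\label{thm:main}
Fix $\tau\in(0,1/8]$ and $m\in[s]$ with $m\ne\omega$, and let $\delta$ and $A$ be given by \eqref{eq:par}. Suppose that Assumptions~\ref{as:f} and \ref{as:thr} hold and, if $m<\omega$, also Assumption~\ref{as:dis}. Let $\gamma>0$ satisfy
\begin{equation}\label{eq:step}
\gamma L(2+W)\le\tau(1-b)\quad\text{and}\quad 2\gamma\mu m\le\tau\delta,
\end{equation}
where $W=A\nu+9\gamma AmL_{\max}+2KB^2(\omega-m)_+$. Then, for all $T\ge1$, Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\E f(\x\ts{T+1})-f^*\le\big(1-2(1-\tau)(1-b)\gamma\mu\big)^TC_0+(1+8\tau)\frac{\gamma LKG^2\,(\omega-m)_+}{4\mu(1-b)},
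\end{equation}
where $C_0=f(\x\ts{1})-f^*+\gamma^2Lm\big(W\|\g\ts{1}\|^2+A\sum_k\|\g_k\ts{1}\|^2\big)$.

In particular, if $s>\omega$, any $m\in(\omega,s]$ gives linear convergence to $f^*$, with no dependence on $G$ or $B$.
\end{theorem}

\begin{proof}
Let $\rho=1-2(1-\tau)(1-b)\gamma\mu$. By \eqref{eq:step}, $1-\rho\le\tau\delta/m$, so both lemmas apply. Put $c_\tau=(1+\tau)/(1-2\tau)\le3/2$. If $m<\omega$, Assumption~\ref{as:dis} and \eqref{eq:shift} give
\[
\sum_k\Sum\big[\|\g_k\ts{t-m}\|^2\big]\le\frac{KG^2}{1-\rho}+\tfrac87KB^2\Gamma'.
\]
Sum Lemma~\ref{lem:noise} over $k$, and insert this bound, Lemma~\ref{lem:drift}, and $\sum_k\Theta_k\le\nu\Gamma'$. On the right, $V$ appears with coefficient $\frac87\gamma^2AmLL_{\max}\le\gamma LW\le\tau$. Hence
\begin{equation}\label{eq:V}
(1-\tau)V\le W\Gamma'+Am\rho^T\sum_k\|\g_k\ts{1}\|^2+\frac{c_\tau KG^2(\omega-m)_+}{1-\rho}.
\end{equation}

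Let $F_t=\E f(\x\ts{t})-f^*$. Smoothness and $\|\bbeta\ts{t}\|\le b\|\g\ts{t}\|$ yield
\[
F_{t+1}\le F_t-\gamma(1-b)\E\|\g\ts{t}\|^2+\tfrac{\gamma^2L}2\big(4\E\|\g\ts{t}\|^2+\E\|\bxi\ts{t}\|^2\big).
\]
Apply $\E\|\g\ts{t}\|^2\ge2\mu F_t$ to a fraction $1-\tau$ of the negative term, and \eqref{eq:step} to the rest. This gives
\[
F_{t+1}\le\rho F_t-\gamma^2LW\,\E\|\g\ts{t}\|^2+\tfrac{\gamma^2L}2\E\|\bxi\ts{t}\|^2,
\]
and so $F_{T+1}\le\rho^TF_1-\gamma^2LW\Gamma+\frac{\gamma^2L}2V$. Now insert \eqref{eq:V}. Since $2(1-\tau)\ge1$, the total coefficient of $\Gamma$ is nonpositive, and
\[
F_{T+1}\le\rho^TC_0+\frac{c_\tau}{(1-\tau)^2}\cdot\frac{\gamma LKG^2(\omega-m)_+}{4\mu(1-b)}.
\]
The function $c_\tau/(1-\tau)^2$ is convex on $[0,1/8]$, because its power series has nonnegative coefficients. It equals $1$ at $0$ and is below $2$ at $1/8$, so it is at most $1+8\tau$.
\end{proof}

\begin{remark}
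With $m=s$, the floor in \eqref{eq:main} is at most \eqref{eq:old} with $P$ replaced by $(\omega-s)_+$, and the contraction factor is smaller. The price is the constant in \eqref{eq:step}, which deteriorates as $m$ approaches $\omega$. If $\omega\ge1$, $m\le3\omega$, and $\tau,\delta$ are bounded below, then \eqref{eq:step} admits a constant fraction of the step size of \cite{edin}. It can also admit much more. For $s\ge2\omega\ge2$, equal $L_k$, equal thresholds, and $b\le1/2$, the choice $m=\lceil2\omega\rceil$ gives the time constant $O(\omega+\kappa(1+\omega/\sqrt K))$. The corresponding value is at least $KB^2\omega\kappa$ in \cite{edin}, and of order $\omega\kappa$ for CLAG \cite{3pc}. DIANA, which has no trigger, attains $O(\omega+\kappa(1+\omega/K))$ \cite{horvath}; Theorem~\ref{thm:acc} below improves on this too.
\end{remark}

\begin{remark}
If $s=\omega$, the theorem can be applied with any $\omega'>\omega$ in place of $\omega$. Also, Lemma~\ref{lem:noise} uses only that the LS prediction is at least as accurate as every multiple of $\sum_{i=1}^m\tg_k\ts{t-i}$. Theorems~\ref{thm:main} and \ref{thm:acc} therefore remain valid if an agent projects onto this one vector and sends a single coefficient. In particular, ProjFL \cite{projfl} with exact gradients and a step size as in \eqref{eq:step} converges to the minimizer once its window exceeds $\omega$.
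\end{remark}

\begin{remark}
Random sparsification to $r$ of the $d$ elements has $\omega=d/r-1$, so the condition $s>\omega$ reads $r(s+1)>d$. Among such pairs, the number $r+s$ of values sent per iteration is smallest near $r=s=\sqrt d$.
\end{remark}

\subsection{Exact Convergence by Omitting Residuals}

When a residual is omitted, the memory receives a vector that contains no new compression noise. Doing so regularly can replace a long memory. The schedule below violates Assumption~\ref{as:thr}. Theorem~\ref{thm:converse} shows that, for $s<\omega$ and small step sizes, no schedule satisfying that assumption has the same effect.

\begin{proposition}\label{prop:silence}
Let Assumption~\ref{as:f} hold, $s\ge2$, and $\alpha=1+\omega$. Run Algorithm 1 with thresholds $0$ for odd $t$ and $+\infty$ for even $t$. If $0<\gamma\le1/(10\alpha^{3/2}L)$, then
\[
\E f(\x\ts{T+1})-f^*\le(1-\gamma\mu)^T\Big(f(\x\ts{1})-f^*+14\gamma\alpha^3L\sum_k\|\g_k\ts{1}\|^2/L_k\Big).
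\]
\end{proposition}
\begin{proof}See Appendix~\ref{apx:silence}.\end{proof}

\subsection{Accelerated Convergence}

The next theorem needs neither Assumption~\ref{as:thr} nor Assumption~\ref{as:dis}.

\begin{theorem}\label{thm:acc}
Let Assumption~\ref{as:f} hold, and let the integers $m_k$ satisfy $\omega_k<m_k\le s_k$. Define $\delta_k$ and $A_k$ by \eqref{eq:par} with $\tau=1/8$, and set
\[
N=\max_k\max\Big\{\frac{8m_k}{\delta_k},\sqrt{\frac{4L+8A_km_kL_k}{\mu}}\Big\},\qquad
\eta=\frac1{N\mu},\qquad
\pi_{k,i}=\eta\Big(3L\,\mathbf 1_{\{i=1\}}+\frac{7A_kL_k}{m_k}\Big).
\]
Then $\rho=N/(N+1)$, and for arbitrary thresholds Algorithm 2 satisfies
\begin{equation}\label{eq:accbound}
\E\|\z\ts{T}-\x^*\|^2\le\rho^TC_1+\frac{45}{N\mu^2\min_k\delta_k}\sum_{t=1}^T\rho^{T-t}\,\E(\thr\ts{t})^2,
\end{equation}
where $C_1=\|\z\ts{0}-\x^*\|^2+\frac2\mu(f(\x\ts{1})-f^*)+\frac1{\mu^2}\big(\|\g\ts{1}\|^2+6\sum_k\|\g_k\ts{1}\|^2\big)$.

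If $s_k\ge2\omega_k$ for all $k$, the choice $m_k=\max\{1,\lceil2\omega_k\rceil\}$ gives $\delta_k\ge1/2$ and $N=O(N^*)$, with an absolute constant, where
\begin{equation}\label{eq:Nstar}
N^*=\sqrt{L/\mu}+\max_k\omega_k\big(1+\sqrt{L_k/\mu}\big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{apx:acc}.\end{proof}

\begin{remark}
If $\thr\ts{t}\le\varepsilon_0\rho^t$ for any $\varepsilon_0\ge0$, the sum in \eqref{eq:accbound} is at most $N\varepsilon_0^2\rho^T$, so the error decays as $\rho^T$. Such a schedule can be fixed in advance. Unlike Assumption~\ref{as:thr}, it does not require the agents to know the norm of the global gradient.
\end{remark}

\section{Converse Results}

We first show that the dependence on the memory in Theorem~\ref{thm:main} cannot be improved, even by replacing LS with another rule.

\begin{theorem}\label{thm:converse}
Let $K\ge2$, $G,\omega>0$, $s,T\ge1$, $\epsilon\in(0,1)$, and $d\ge2K^2T^2/\epsilon$. There are a compressor with variance $\omega$, a starting point, and quadratic losses with $L_k=\mu_k=1/K$ satisfying Assumption~\ref{as:dis} with $G$ and $B=1$, such that the following holds. Run Algorithm 1 with zero thresholds, any $\gamma\in(0,1]$, and any rule for choosing the $s$ predictor coefficients. With probability at least $1-\epsilon$,
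\[
f(\x\ts{T+1})-f^*\ge
\begin{cases}
\frac14\gamma KG^2(\omega-s)\big(1-(1-\gamma)^{2T}\big),&\text{if }s<\omega,\\[1mm]
\frac12\gamma^2KG^2\omega\,\lambda^T/T,&\text{if }s\ge\omega,
\end{cases}
\]
where $\lambda\in(0,1]$ solves $\lambda+\dots+\lambda^s=\omega$. If $\gamma\omega(K+1)\le1-s/\omega$, the first bound also holds for the LS predictor with any thresholds satisfying Assumption~\ref{as:thr}.
\end{theorem}
\begin{proof}See Appendix~\ref{apx:converse}.\end{proof}

\begin{remark}
Here $L=\mu=1$, and $b=0$ for zero thresholds. In \eqref{eq:main}, $\tau$ may tend to zero with $\gamma$, so the two theorems give the same floor $\gamma KG^2(\omega-s)/4$ to first order in $\gamma$. For $s=\omega$, we have $\lambda=1$ and the error is at least of order $1/T$. Thus, under Assumption~\ref{as:thr}, a dimension-free linear rate is guaranteed if and only if $s>\omega$. The dimension of the example grows with $T$, so faster convergence in a fixed small dimension is not excluded.
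\end{remark}

Next, we consider the rate \eqref{eq:Nstar}. A \emph{span method} starts from $\bm0$. In each iteration, the agents evaluate one local gradient each, in parallel, and each sends at most one vector through its compressor. Every vector formed by an agent or the PS lies in the span of the vectors that it has computed or received. Broadcasts from the PS and exchanges of scalars are unrestricted. Algorithms 1 and 2 with $\x\ts{1}=\bm0$ are span methods.

\begin{theorem}\label{thm:lower}
Fix $T\ge1$ and any constants $(L_k,\mu_k,\omega_k)_{k\in[K]}$ with $2\mu_k\le L_k\le L/2$ for all $k$. In dimension $d=4T$, there are quadratic losses with $\x^*\neq\bm0$ and compressors, satisfying Assumption~\ref{as:f} and Definition~\ref{def:q} with these constants, such that the output $\widehat\x$ of the PS after $T$ iterations of any span method obeys
\[
\E\|\widehat\x-\x^*\|^2\ge\tfrac12\exp(-17T/N^*)\,\|\x^*\|^2 .
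\]
\end{theorem}
\begin{proof}See Appendix~\ref{apx:lower}. The construction adapts the split quadratic chain of \cite{nesterov,arjevani,he} to unequal agents.\end{proof}

\section{Conclusions}

We have quantified the trade-off between memory length and unbiased compression in predictive gradient coding. With bounded thresholds, the worst-case error floor is proportional to $(\omega-s)_+$, and $s>\omega$ is the exact condition for a dimension-free linear rate. With twice this memory, the same encoder supports an accelerated rate that depends on each agent's own smoothness and compression level, and that is optimal under the conditions of Theorem~\ref{thm:lower}. Our analysis neglects the quantization of the predictor coefficients and does not bound how often the trigger fires. These two questions, and the memory required by biased compressors such as magnitude-based sparsifiers, remain for future work.

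\appendix

\subsection{Proof of Lemma \ref{lem:noise} (Noise Bound)}\label{apx:noise}

In this proof only, all quantities refer to agent $k$ and the index is omitted. Bernoulli's inequality gives $\rho^{-m}\le1/(1-\tau\delta)\le8/7$. Checking the cases $m>\omega$ and $m<\omega$ separately, we find
\begin{equation}\label{eq:ids}
mw\le1,\qquad \omega mw^2=1-\delta,\qquad \omega(1-mw)^2=\delta(\omega-m)_+ .
\end{equation}
The vector $w\sum_{i=1}^m\tg\ts{t-i}$ lies in the span of the memory. Its difference from $\g\ts{t}$ is $\bm p\ts{t}+\bm q\ts{t}$, where
\begin{align*}
\bm p\ts{t}&=\Big[w\sum_{i=1}^m(\g\ts{t}-\g\ts{t-i})+(1-mw)(\g\ts{t}-\g\ts{t-m})\Big]+w\sum_{i=1}^m\bbeta\ts{t-i}+w(m-t+1)_+\,\g\ts{1},\\
\bm q\ts{t}&=(1-mw)\g\ts{t-m}-w\sum_{i=1}^m\bxi\ts{t-i}.
\end{align*}
The last term of $\bm p\ts{t}$ accounts for the empty memory slots. By LS optimality and Young's inequality,
\begin{equation}\label{eq:young}
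\|\e\ts{t}\|^2\le\|\bm p\ts{t}+\bm q\ts{t}\|^2\le\frac9{8\tau\delta}\|\bm p\ts{t}\|^2+(1+\tau\delta)\|\bm q\ts{t}\|^2 .
\end{equation}

By Jensen's inequality and \eqref{eq:shift}, the discounted sums of the squared norms of the three terms of $\bm p\ts{t}$ are at most $\bar R$, $\frac87\Theta$, and $\frac87m\rho^T\|\g\ts{1}\|^2$. Hence $\Sum[\|\bm p\ts{t}\|^2]\le\frac{24}7M$, where $M=\bar R+\Theta+m\rho^T\|\g\ts{1}\|^2$.

The gradient $\g\ts{t-m}$ is determined before any of $\bxi\ts{t-m},\dots,\bxi\ts{t-1}$ is drawn. All cross terms in $\E\|\bm q\ts{t}\|^2$ therefore vanish. With $H=\Sum[\|\g\ts{t-m}\|^2]$, \eqref{eq:shift} and \eqref{eq:ids} give
\[
\omega\,\Sum[\|\bm q\ts{t}\|^2]\le\delta(\omega-m)_+H+\frac{1-\delta}{1-\tau\delta}V .
\]
Expanding both sides shows that $(1+\tau\delta)(1-\delta)\le(1-\tau\delta)(1-(1-2\tau)\delta)$. Since $V\le\omega\Sum[\|\e\ts{t}\|^2]$, it follows from \eqref{eq:young} that
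\[
(1-2\tau)\delta\,V\le\frac{27\omega}{7\tau\delta}M+(1+\tau)\delta(\omega-m)_+H .
\]
Divide by $(1-2\tau)\delta$, and use $27/(7(1-2\tau))\le36/7<6$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:drift} (Drift Bound)}\label{apx:drift}

Let $X\ts{t}=\ip{\g\ts{t}-\g\ts{t-i}}{\x\ts{t}-\x\ts{t-i}}$. Add \eqref{eq:coco} to its version with the two points exchanged. Applied to each $f_k$ and to $f$, this gives
\[
\sum_k\|\g_k\ts{t}-\g_k\ts{t-i}\|^2\le L_{\max}X\ts{t},\qquad \|\g\ts{t}-\g\ts{t-i}\|^2\le LX\ts{t}.
\]
Let $J=\{j\ge1:t-i\le j<t\}$ and $\bm n=\sum_{j\in J}\bxi\ts{j}$. Then $\x\ts{t}-\x\ts{t-i}=-\gamma\sum_{j\in J}(\g\ts{j}-\bbeta\ts{j})-\gamma\bm n$, and $\|\g\ts{j}-\bbeta\ts{j}\|\le2\|\g\ts{j}\|$. Thus
\[
X\ts{t}\le2\gamma\sum_{j\in J}\big(\|\g\ts{t}\|+\|\g\ts{t-i}\|\big)\|\g\ts{j}\|+\gamma\sqrt{LX\ts{t}}\,\|\bm n\|.
\]
The last term is at most $\frac12X\ts{t}+\frac12\gamma^2L\|\bm n\|^2$, so
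\[
X\ts{t}\le2\gamma\sum_{j\in J}\big(\|\g\ts{t}\|^2+\|\g\ts{t-i}\|^2+2\|\g\ts{j}\|^2\big)+\gamma^2L\|\bm n\|^2 .
\]
We have $\E\|\bm n\|^2=\sum_{j\in J}\E\|\bxi\ts{j}\|^2$ and, by \eqref{eq:shift}, $\Sum[\|\g\ts{t-l}\|^2]\le\frac87\Gamma'$ for $l\in[m]$. Therefore $\Sum[X\ts{t}]\le\frac{62}7\gamma m\Gamma'+\frac87\gamma^2LmV$, which implies the claim. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:silence} (Omitted Residuals)}\label{apx:silence}

Let $\rho=1-\gamma\mu\ge1-1/(10\alpha)$ and $q=1-1/(2\alpha)\ge\sqrt{\omega/\alpha}$. Fix an agent $k$. Define $D_t^2=\E\|\g_k\ts{t}-\g_k\ts{t-1}\|^2$ for $t\ge2$, and $D_1=\|\g_k\ts{1}\|$. Put $r_0=0$ and
\[
r_t^2=\E\|\g_k\ts{t}-\tg_k\ts{t-1}\|^2\quad(t\text{ odd}),\qquad r_t^2=\E\|\g_k\ts{t}-\tg_k\ts{t}\|^2=\E\|\e_k\ts{t}\|^2\quad(t\text{ even}).
\]
For odd $t$, we have $r_t\le r_{t-1}+D_t$ and $\bbeta_k\ts{t}=\bm0$, and LS optimality gives $\E\|\bxi_k\ts{t}\|^2\le\omega r_t^2$. For even $t$, the vector $\vv=(\omega\tg_k\ts{t-2}+\tg_k\ts{t-1})/\alpha$ lies in the span of the memory, and
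\[
\E\|\g_k\ts{t-1}-\vv\|^2=\frac{\omega^2r_{t-1}^2+\E\|\bxi_k\ts{t-1}\|^2}{\alpha^2}\le\frac\omega\alpha r_{t-1}^2 .
\]
Thus $r_t\le qr_{t-1}+D_t$ for even $t$. Combining the two cases, $r_t\le\sum_{n=0}^{t-1}q^{\lfloor n/2\rfloor}D_{t-n}$. Minkowski's inequality and \eqref{eq:shift} give
\[
\Sum[r_t^2]^{1/2}\le\sum_{n\ge0}q^{\lfloor n/2\rfloor}\rho^{-n/2}\,\Sum[D_t^2]^{1/2}=\frac{\rho+\sqrt\rho}{\rho-q}\,\Sum[D_t^2]^{1/2}\le5\alpha\,\Sum[D_t^2]^{1/2}.
\]
For every $t$, $\E\|\tg_k\ts{t}-\g_k\ts{t}\|^2\le\alpha r_t^2$. With $Y=\Sum[\|\x\ts{t+1}-\x\ts{t}\|^2]$, smoothness gives $\rho\,\Sum[D_t^2]\le L_k^2Y+\rho^T\|\g_k\ts{1}\|^2$. The Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\Big\|\sum_k\vv_k\Big\|^2\le L\sum_k\|\vv_k\|^2/L_k
\end{equation}
then yields
\[
\Sum\big[\|\tg\ts{t}-\g\ts{t}\|^2\big]\le\frac{25\alpha^3}\rho\Big(L^2Y+\rho^TL\sum_k\|\g_k\ts{1}\|^2/L_k\Big).
\]
As in the analysis of EF21 \cite{ef21}, we write the smoothness inequality as
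\[
f(\x\ts{t+1})\le f(\x\ts{t})-\tfrac\gamma2\|\g\ts{t}\|^2-\tfrac{1-\gamma L}{2\gamma}\|\x\ts{t+1}-\x\ts{t}\|^2+\tfrac\gamma2\|\tg\ts{t}-\g\ts{t}\|^2 .
\]
With $F_t=\E f(\x\ts{t})-f^*$, this gives $F_{T+1}\le\rho^TF_1-\frac{1-\gamma L}{2\gamma}Y+\frac\gamma2\Sum[\|\tg\ts{t}-\g\ts{t}\|^2]$. The total coefficient of $Y$ is negative, because $25\alpha^3\gamma^2L^2/\rho\le5/18<1-\gamma L$. Finally, $25/(2\rho)\le14$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:acc} (Accelerated Convergence)}\label{apx:acc}

Since $1-\rho\le1/N\le\delta_k/(8m_k)$, Lemma~\ref{lem:noise} applies to every agent. Let $\phi_k(\uu)=f_k(\uu)-\frac{\mu_k}2\|\uu\|^2$ and
\[
\psi_k(\uu)=\phi_k(\uu)-\phi_k(\x^*)-\ip{\nabla\phi_k(\x^*)}{\uu-\x^*}.
\]
Each $\psi_k$ is convex and nonnegative, has an $L_k$-Lipschitz gradient, and vanishes at $\x^*$. Also, $\sum_k\psi_k(\uu)=f(\uu)-f^*-\frac\mu2\|\uu-\x^*\|^2$. Write $\y\ts{t}=\x\ts{t}-\x^*$, $\bar\z\ts{t}=\z\ts{t}-\x^*$, and $\Theta=\Sum[(\thr\ts{t})^2]\ge\sum_k\Theta_k$.

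\emph{Step 1: the PS update.} Since $\sum_k\nabla\phi_k(\x^*)=-\mu\x^*$,
\[
\bm h\ts{t}:=\tg\ts{t}+\mu\x^*=\sum_k\nabla\psi_k(\uu_k\ts{t})-\bbeta\ts{t}+\bxi\ts{t}.
\]
For $t\ge1$, \eqref{eq:acc} and the initialization give $\eta\bm h\ts{t}=\bar\z\ts{t-1}-\rho^{-1}\bar\z\ts{t}$ and $\x\ts{t}-\z\ts{t}=\rho\eta(\tg\ts{t}-\tg\ts{t-1})$. Hence
\begin{align*}
2\eta\ip{\bm h\ts{t}}{\y\ts{t}}
&\le\|\bar\z\ts{t-1}\|^2+\|\y\ts{t}\|^2-\rho^{-1}\big(\|\bar\z\ts{t}\|^2+\|\y\ts{t}\|^2-\|\x\ts{t}-\z\ts{t}\|^2\big)\\
&\le\|\bar\z\ts{t-1}\|^2-\rho^{-1}\|\bar\z\ts{t}\|^2-\eta\mu\|\y\ts{t}\|^2+\eta^2\|\tg\ts{t}-\tg\ts{t-1}\|^2 .
\end{align*}
We have $\E\ip{\bxi\ts{t}}{\y\ts{t}}=0$ and $2\ip{\bbeta\ts{t}}{\y\ts{t}}-\mu\|\y\ts{t}\|^2\le(\thr\ts{t})^2/\mu$. Applying $\Sum$ and telescoping,
\begin{equation}\label{eq:s1}
\rho^{-1}\E\|\bar\z\ts{T}\|^2\le\rho^{T-1}\|\bar\z\ts{0}\|^2-2\eta\sum_k\Sum\big[\ip{\nabla\psi_k(\uu_k\ts{t})}{\y\ts{t}}\big]+\frac\eta\mu\Theta+\eta^2\Sum\big[\|\tg\ts{t}-\tg\ts{t-1}\|^2\big].
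\end{equation}

\emph{Step 2: the query points.} By \eqref{eq:query}, $\y\ts{t}=(\uu_k\ts{t}-\x^*)+\sum_i\pi_{k,i}(\uu_k\ts{t}-\uu_k\ts{t-i})$. With $\psi_k\ts{t}=\psi_k(\uu_k\ts{t})$, convexity and \eqref{eq:coco} give
\[
\ip{\nabla\psi_k(\uu_k\ts{t})}{\y\ts{t}}\ge\psi_k\ts{t}+\sum_{i=1}^{m_k}\pi_{k,i}\Big(\psi_k\ts{t}-\psi_k\ts{t-i}+\frac{\|\g_k\ts{t}-\g_k\ts{t-i}\|^2}{2L_k}\Big).
\]
For $i\le m_k$, we have $\rho^{-i}-1=\rho^{-i}(1-\rho^i)\le\frac{8i}{7N}$. So \eqref{eq:shift} implies
\[
\Sum[\psi_k\ts{t-i}-\psi_k\ts{t}]\le\tfrac87i\big(\Sum[\psi_k\ts{t}]/N+\rho^T\psi_k\ts{1}\big).
\]
The choice of $N$ ensures that $\frac87\sum_ii\pi_{k,i}\le\eta(4L+8A_km_kL_k)\le N$. Therefore
\begin{equation}\label{eq:s2}
\Sum\big[\ip{\nabla\psi_k(\uu_k\ts{t})}{\y\ts{t}}\big]\ge\sum_{i=1}^{m_k}\frac{\pi_{k,i}R_{k,i}}{2L_k}-N\rho^T\psi_k(\x\ts{1}).
\end{equation}

\emph{Step 3: the encoder.} We have $\tg\ts{t}-\tg\ts{t-1}=(\g\ts{t}-\g\ts{t-1})+(\bxi\ts{t}-\bxi\ts{t-1})-(\bbeta\ts{t}-\bbeta\ts{t-1})$, except that the first bracket is replaced by $\g\ts{1}$ when $t=1$. The discounted sums of the squared norms of the last two brackets are at most $\frac{15}7V$ and $\frac{30}7\Theta$. Using \eqref{eq:cs} for the first bracket,
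\begin{equation}\label{eq:s3}
\Sum\big[\|\tg\ts{t}-\tg\ts{t-1}\|^2\big]\le3L\sum_k\frac{R_{k,1}}{L_k}+4\rho^T\|\g\ts{1}\|^2+7V+13\Theta .
\end{equation}
Because $m_k>\omega_k$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:s4}
V\le\sum_kA_k\Big(\frac1{m_k}\sum_{i=1}^{m_k}R_{k,i}+\Theta_k+m_k\rho^T\|\g_k\ts{1}\|^2\Big).
\end{equation}

\emph{Step 4: conclusion.} Insert \eqref{eq:s2}--\eqref{eq:s4} into \eqref{eq:s1}. By the definition of $\pi_{k,i}$, every $R_{k,i}$ cancels exactly, leaving
\begin{align*}
\rho^{-1}\E\|\bar\z\ts{T}\|^2\le{}&\rho^{T-1}\|\bar\z\ts{0}\|^2+\frac{2\rho^T}\mu\big(f(\x\ts{1})-f^*\big)+\frac{\rho^T}{N^2\mu^2}\Big(4\|\g\ts{1}\|^2+7\sum_kA_km_k\|\g_k\ts{1}\|^2\Big)\\
&+\frac{\Theta}{N\mu^2}\Big(1+\frac{13+7\max_kA_k}N\Big).
\end{align*}
Now $N\ge8$, $m_k/N\le\delta_k/8$, and $A_k/N\le6/\delta_k$. Multiplying by $\rho$ gives \eqref{eq:accbound}. For $m_k=\max\{1,\lceil2\omega_k\rceil\}$, we have $\delta_k\ge1/2$, $m_k\le1+2\omega_k$, and $A_k\le192\omega_k$. Then $\sqrt{A_km_k}=O(1+\omega_k)$, and $N=O(N^*)$ follows. \hfill$\square$

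\subsection{Proof of Theorem \ref{thm:converse} (Necessity of the Memory)}\label{apx:converse}

\emph{Construction.} Let $\bm c_1,\dots,\bm c_K$ be equally spaced points on the circle of radius $G$ in the plane of the first two coordinates, so that $\sum_k\bm c_k=\bm0$. Set $f_k(\x)=\frac1{2K}\|\x\|^2+\ip{\bm c_k}{\x}$ and $\x\ts{1}=\bm0$. Then $f(\x)=\frac12\|\x\|^2$ and $\frac1K\sum_k\|\nabla f_k(\x)\|^2=G^2+\|\x\|^2/K^2$, which gives Assumption~\ref{as:dis}. Let $\mathcal{Q}(\vv)=\vv+\sqrt\omega\,\|\vv\|\,\bm n$, where $\bm n$ is a uniformly random coordinate vector with an independent random sign. This compressor is unbiased with variance $\omega$.

Draw the $KT$ directions in advance. They lie along distinct coordinates, none among the first two, except with probability at most $\sum_{n=0}^{KT-1}(n+2)/d\le2K^2T^2/d\le\epsilon$. We work on this event. With zero thresholds, the noises $\bxi_k\ts{t}$ are then orthogonal to each other and to all the $\bm c_l$, and
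\[
\|\bxi_k\ts{t}\|^2=\omega\|\e_k\ts{t}\|^2,\qquad \tg_k\ts{t}=\bm c_k+\x\ts{t}/K+\bxi_k\ts{t},\qquad \x\ts{t+1}=(1-\gamma)\x\ts{t}-\gamma\bxi\ts{t}.
\]

\emph{A recursion for the residuals.} Fix $k$. We prove by induction on $t\le T$ that $\e_k\ts{t}\ne\bm0$, and that $p_t=G^2/\|\e_k\ts{t}\|^2$ satisfies
\begin{equation}\label{eq:rec}
p_t\le1+\frac1\omega\sum_{j=t_0}^{t-1}p_j,\qquad t_0=\max\{1,t-s\}.
\end{equation}
To do so, we construct a vector orthogonal to the whole memory. Define $y_{t_0}=0$, $y_{j+1}=(1-\gamma+\gamma/K)y_j+\gamma$, and $\sigma_j=1+y_j/K$. Since $1-\gamma+\gamma/K\ge0$, the sequence $y_j$ is nondecreasing, so $1\le\sigma_j\le\sigma_t$ for $t_0\le j\le t$. The earlier noises are nonzero by the induction hypothesis, and we can set
\[
\vv=\frac{\bm c_k}{G^2}-\sum_{j=t_0}^{t-1}\sigma_j\frac{\bxi_k\ts{j}}{\|\bxi_k\ts{j}\|^2}.
\]
The point $\x\ts{t_0}$ is a combination of noises drawn before iteration $t_0$, so $\ip{\vv}{\x\ts{t_0}}=0$. For $t_0\le j<t$, we have $\ip{\vv}{\x\ts{j+1}}=(1-\gamma)\ip{\vv}{\x\ts{j}}+\gamma\sigma_j$. Hence $\ip{\vv}{\x\ts{j}}=y_j$ for $t_0\le j\le t$. It follows that
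\[
\ip{\vv}{\tg_k\ts{j}}=1+y_j/K-\sigma_j=0\quad(t_0\le j<t),\qquad \ip{\vv}{\g_k\ts{t}}=\sigma_t .
\]
Thus $\ip{\vv}{\e_k\ts{t}}=\sigma_t\ge1$, whatever the predictor coefficients. By the Cauchy--Schwarz inequality,
\[
\frac1{\|\e_k\ts{t}\|^2}\le\frac{\|\vv\|^2}{\sigma_t^2}\le\frac1{G^2}+\sum_{j=t_0}^{t-1}\frac1{\omega\|\e_k\ts{j}\|^2},
\]
which is \eqref{eq:rec}.

\emph{The two regimes.} By orthogonality,
\[
f(\x\ts{T+1})-f^*=\frac{\gamma^2\omega}2\sum_{t=1}^T(1-\gamma)^{2(T-t)}\sum_k\|\e_k\ts{t}\|^2 .
\]
If $s<\omega$, induction in \eqref{eq:rec} gives $p_t\le\omega/(\omega-s)$, that is, $\omega\|\e_k\ts{t}\|^2\ge(\omega-s)G^2$. Summing the geometric series and using $1-(1-\gamma)^2\le2\gamma$ proves the first bound. If $s\ge\omega$, induction gives $p_t\le t\lambda^{-t}$, because
\[
1+\frac{t-1}\omega\sum_{i=1}^s\lambda^{i-t}=1+(t-1)\lambda^{-t}\le t\lambda^{-t}.
\]
Keeping only the term $t=T$ proves the second bound.

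\emph{Nonzero thresholds.} Let $\delta=1-s/\omega\ge\gamma\omega(K+1)$, and consider the LS trajectory with zero thresholds. If $\|\x\ts{t}\|^2\le\delta G^2$, then $\sum_k\|\e_k\ts{t}\|^2\le\sum_k\|\g_k\ts{t}\|^2\le(K+1)G^2$, and so
\[
\|\x\ts{t+1}\|^2\le(1-\gamma)\delta G^2+\gamma^2\omega(K+1)G^2\le\delta G^2 .
\]
Therefore $\|\e_k\ts{t}\|^2\ge\delta G^2>b^2\|\g\ts{t}\|^2$ for all $k$ and all $t\le T$. No threshold allowed by Assumption~\ref{as:thr} suppresses a residual on this trajectory. By induction, every such threshold rule produces the same trajectory. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower} (Optimality of the Rate)}\label{apx:lower}

For $\ell>0$, define $\vartheta>0$ by $\cosh\vartheta=1+\mu/\ell$, and let $q=e^{-\vartheta}$. Then $\vartheta\le\sqrt{2\mu/\ell}$. Write $x_i$ for the coordinates of $\x$, set $x_0=1$, and define the \emph{links}
\[
h_i(\x)=\tfrac\ell4(x_i-x_{i+1})^2\quad(0\le i<d),\qquad h_d(\x)=\tfrac\ell4(1-q)x_d^2 .
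\]
Differentiation shows that $f=\frac\mu2\|\cdot\|^2+\sum_ih_i$ is minimized at $x_i^*=q^i$. Let $E_n$ be the span of the first $n$ coordinate vectors. For $\x\in E_n$ with $n\le d/2$,
\begin{equation}\label{eq:tail}
\|\x-\x^*\|^2\ge\sum_{i=n+1}^dq^{2i}\ge\tfrac12e^{-2\vartheta n}\|\x^*\|^2 .
\end{equation}
The even links involve disjoint coordinates, so their sum has an $\ell$-Lipschitz gradient. The same holds for the odd links. In both instances below, $f_k$ is $\frac{\mu_k}2\|\cdot\|^2$ plus a share of the links whose gradient is $L_k/2$-Lipschitz. Since $\mu_k\le L_k/2$, Assumption~\ref{as:f} holds.

\emph{First instance.} Take $\ell=L/4$, give agent $k$ the fraction $L_k/L$ of every link, and use identity compressors. Each local gradient maps $E_n$ into $E_{n+1}$, so $\widehat\x\in E_T$. By \eqref{eq:tail},
\begin{equation}\label{eq:l1}
\|\widehat\x-\x^*\|^2\ge\tfrac12\exp\big(-8T/\sqrt{L/\mu}\big)\|\x^*\|^2 .
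\end{equation}

\emph{Second instance.} Let $j$ attain the maximum in \eqref{eq:Nstar}. We may assume $\omega_j>0$, since otherwise \eqref{eq:l1} suffices. Take $\ell=L_j/2$. Give all even links to agent $j$, and give each $k\ne j$ the fraction $L_k/(L-L_j)$ of every odd link. This is admissible because $L_j\le L-L_j$. Let $\mathcal{Q}_j(\vv)$ equal $(1+\omega_j)\vv$ with probability $1/(1+\omega_j)$, and $\bm0$ otherwise. This compressor has variance $\omega_j$. The other agents use the identity.

Toss the coin of $\mathcal{Q}_j$ once per iteration, whether or not it is used. The gradient of $f_j$ maps $E_{2n+1}$ into itself, and every other local gradient maps $E_{2n}$ into itself. By induction, after $n$ successes the vectors of agent $j$ lie in $E_{2n+1}$, and those of the PS and the other agents lie in $E_{2n}$. Thus $\widehat\x\in E_{2M}$, where the number of successes $M\le T$ has mean $T/(1+\omega_j)$. By \eqref{eq:tail} and Jensen's inequality,
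\begin{equation}\label{eq:l2}
\E\|\widehat\x-\x^*\|^2\ge\tfrac12\exp\Big(-\frac{8T}{\omega_j\sqrt{L_j/\mu}}\Big)\|\x^*\|^2 .
\end{equation}
Moreover, $\widehat\x=\bm0$ when $M=0$, which has probability $(1+1/\omega_j)^{-T}$. Hence
\begin{equation}\label{eq:l3}
\E\|\widehat\x-\x^*\|^2\ge\exp(-T/\omega_j)\|\x^*\|^2 .
\end{equation}
At least one of $\frac18\sqrt{L/\mu}$, $\frac18\omega_j\sqrt{L_j/\mu}$, and $\omega_j$ is at least $N^*/17$. The corresponding bound among \eqref{eq:l1}--\eqref{eq:l3} proves the theorem. \hfill$\square$

\end{document}
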